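# Sharp kernel and mixing conditions in the invariance principle for kernel-weighted partial sum processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel-weighted partial sum process behind a class of control charts. The ratio of horizon to bandwidth has a finite positive limit, and the kernel has one-sided limits everywhere. The errors are stationary, strongly mixing, and satisfy the Doukhan–Massart–Rio condition $\int_0^1\alpha^{-1}Q^2<\infty$. If in addition $u\,\alpha^{-1}(u)Q(u)^2=O(\log\log(1/u)/\log(1/u))$, the invariance principle holds for every kernel for which it holds under Gaussian white noise. The additional condition is exact: every pair of tail and mixing bounds that violates it admits a counterexample. For centered i.i.d. errors with finite variance, the conclusion holds if and only if $P(|\epsilon_1|>x)=O(\log\log x/(x^2\log x))$. An explicit entropy condition on the kernel is sufficient for the Gaussian case, and it is necessary when the smoothing window is shorter than the horizon. The main tool bounds maxima of weighted sums of a strongly mixing sequence by their Gaussian counterparts.

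**Keywords:** Control chart, functional central limit theorem, generic chaining, stochastic convolution, strong mixing.

## Introduction

Many monitoring procedures in finance and quality control compute a weighted average of recent observations and raise an alarm when it crosses a threshold. To set the threshold one needs the in-control law of the whole trajectory. With errors $\epsilon_i$, kernel $K$, bandwidth $h$ and horizon $N$, this trajectory is
$$\mathbb M_N(s)=\frac1{\sqrt N}\sum_{i=1}^{[Ns]}K\Big(\frac{[Ns]-i}{h}\Big)\epsilon_i,\qquad s\in[0,1].\tag{1}$$
Steland (2004, Theorem 3.1) showed that $\mathbb M_N$ has a Gaussian weak limit when $N/h\to\zeta\in(0,\infty)$. He assumes a Lipschitz kernel, a moment of order $r+\delta$ with $r\ge4$ and $\delta>0$, and strong mixing coefficients of order $k^{-\beta}$ with $\beta>r(r+\delta)/(2\delta)$.

Two special cases indicate how far such a theorem can go. For a constant kernel, the sharp condition on the errors is that of Doukhan, Massart and Rio (1994). For Gaussian white noise only the kernel matters, and some restriction is needed, since a continuous kernel can produce an unbounded stochastic convolution (Brzeźniak, Peszat and Zabczyk, 2001). We ask whether both extremes can be reached at once.

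Earlier results give up generality on one side to gain it on the other. Summation by parts extends the theorem of Doukhan, Massart and Rio to kernels of bounded variation. Norvaiša and Račkauskas (2019) treat weights of bounded $p$-variation, $p<2$, for linear processes. Bracketing conditions are used by Alexander and Pyke (1986) for independent data and by Palm and Nagler (2025) for dependent data. Dedecker (2001) and Biermé and Durieu (2014) reach Dudley's entropy condition for set-indexed sums, under boundedness or exponential moments and other notions of dependence. The maximal inequalities of Doukhan, Massart and Rio (1995) need absolute regularity, because they rest on a coupling that is unavailable under strong mixing (Dehling, 1983). For independent errors with more than two moments, a comparison with the Gaussian case follows from truncation and generic chaining. We know of no such comparison under strong mixing, and of no exact condition for it even under independence.

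This paper proves the following for kernels with one-sided limits.

* Under the Doukhan–Massart–Rio condition and the logarithmic condition (E2) below, every kernel that works for Gaussian white noise works for the given errors (Theorem 3.1). No larger class of such kernels is possible.
* Condition (E2) cannot be weakened, for any tail and any mixing rate (Theorem 3.5).
* For kernels whose modulus of continuity is $O((\log 1/t)^{-\gamma})$ with $\gamma>1/2$, condition (E2) can be dropped (Theorem 3.2).

Several ideas are borrowed. The joint choice of truncation level and block length is Rio's (2017). The chaining is Talagrand's (2014), and the reduction to a small ball by Sudakov's inequality follows Giné and Zinn (1984). The entropy criterion adapts the Dudley–Fernique theorem as presented by Marcus and Pisier (1981). The counterexample is related in spirit to the unbounded convolutions of Kwapień, Marcus and Rosiński (2006). The new steps replace coupling by a control of conditional block moments that is simultaneous in the weights, and count the large blocks sharply.

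Section 1 describes the model and Section 2 the assumptions. Section 3 contains the limit theorems, their proofs and the counterexample. Section 4 treats stopping rules.

## 1. Model and monitoring process

We observe $Y_n=m_n+\epsilon_n$, $1\le n\le N$, and work under the in-control hypothesis $m_n\equiv0$. The bandwidths $h=h_N>0$ satisfy $N/h_N\to\zeta\in(0,\infty)$, and $\zeta^*=\sup_NN/h_N$. The kernel is symmetric and is regarded as a function on $[0,\infty)$. Put $w_j=K(j/h)$ for $j\ge0$ and $w_j=0$ for $j<0$, so that
$$\mathbb M_N(n/N)=N^{-1/2}\sum_{i=1}^Nw_{n-i}\epsilon_i .$$
We write $\mathbb G_N$ for the same process built from i.i.d. standard normal variables $g_i$, and $\mathbb M_N^K$, $\mathbb G_N^K$ when the kernel varies.

With a standard Brownian motion $\mathbb B$, the candidate limit is
$$\mathbb M_\zeta(s)=\sigma\int_0^sK(\zeta(s-v))\,d\mathbb B(v),\qquad\sigma^2=\sum_{k\in\mathbb Z}E\epsilon_0\epsilon_k .$$
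We say that *the invariance principle holds* if $\mathbb M_\zeta$ has a continuous version and $\mathbb M_N\Rightarrow\mathbb M_\zeta$ in $D[0,1]$.

## 2. Assumptions

Let $\alpha(k)=\sup|P(A\cap B)-P(A)P(B)|$, where $A\in\sigma(\epsilon_i:i\le0)$ and $B\in\sigma(\epsilon_i:i\ge k)$. For $u\in[0,1]$ and a random variable $\xi$, put
$$\alpha^{-1}(u)=\inf\{k\ge1:\alpha(k)\le u\},\qquad Q_\xi(u)=\inf\{t\ge0:P(|\xi|>t)\le u\}.$$
Let $Q=Q_{\epsilon_1}$, $\Psi=\alpha^{-1}Q^2$, and $\tau(x)=\log\log x/\log x$. The function $\tau$ decreases on $[16,\infty)$.

**(E1)** $\{\epsilon_n:n\in\mathbb Z\}$ is strictly stationary, centered, not identically zero and strongly mixing, and $V=\int_0^1\Psi(u)\,du<\infty$.

**(E2)** There is $\kappa>0$ with $u\Psi(u)\le\kappa\,\tau(1/u)$ for all sufficiently small $u>0$.

**(K)** $K$ has finite one-sided limits everywhere. Equivalently, it is a uniform limit of step functions on each compact interval.

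Write $\omega(x,\eta)=\sup_{|s-t|\le\eta}|x(s)-x(t)|$. A kernel satisfying (K) is called *admissible* if
$$\lim_{\eta\to0}\limsup_{N\to\infty}E\,\omega(\mathbb G_N^K,\eta)=0 .$$
Admissible kernels form a vector space. Explicit criteria are given in Section 3.3.

**Remark 2.1.** If $E|\epsilon_1|^p<\infty$ for some $p>2$ and $\alpha(k)=O(k^{-\beta})$ with $\beta>p/(p-2)$, then $\Psi(u)=O(u^{-1/\beta-2/p})$, so $V<\infty$ and (E2) holds. This includes the assumptions of Steland (2004). Inverting the monotone functions involved shows that (E2) means $P(|\epsilon_1|>x)=O(\tau(x)/x^2)$ for i.i.d. errors, and $\alpha(k)=O(\tau(k)/k)$ for bounded errors.

We use the following known results, in which $C$ is an absolute constant.

*Mixing sequences.* Under (E1), $N^{-1/2}\sum_{i\le[N\cdot]}\epsilon_i\Rightarrow\sigma\mathbb B$ in $D[0,1]$ (Doukhan, Massart and Rio, 1994). Two variables with mixing coefficient $\alpha$ satisfy $|\mathrm{Cov}(\xi,\xi')|\le4\int_0^\alpha Q_\xi Q_{\xi'}$ (Rio, 2017, Theorem 1.1). Hence
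$$\sum_{k\in\mathbb Z}|\mathrm{Cov}(\phi(\epsilon_0),\phi(\epsilon_k))|\le8V\quad\text{if }|\phi(t)|\le|t|.\tag2$$
It also follows that $E|E(\xi|\mathcal A)-E\xi|\le4\alpha\|\xi\|_\infty$ when $\xi$ and the $\sigma$-field $\mathcal A$ have coefficient $\alpha$. Centered variables $\xi_1,\dots,\xi_q$ with mixing coefficients at most $\alpha(\cdot)$ satisfy (Rio, 2017, Theorem 2.1)
$$E\Big(\sum_i\xi_i\Big)^4\le3\Big(\sum_{i,i'}|E\xi_i\xi_{i'}|\Big)^2+C\sum_i\int_0^1\min(\alpha^{-1},q)^3Q_{\xi_i}^4 .\tag3$$

*Gaussian processes* (Ledoux and Talagrand, 1991; Talagrand, 2014). Let $F\subset\mathbb R^N$ be finite, let $|f|$ be the Euclidean norm, and let $\mathcal N(\varepsilon)$ be the covering number of $F$. Put
$$G(F)=E\max_{f\in F}|\langle f,g\rangle|,\qquad\ell_F=\log(1+\#F).$$
The inequalities of Sudakov and Dudley state that
$$\varepsilon\sqrt{\log\mathcal N(\varepsilon)}\le CG(F),\qquad E\max_{|f-f'|\le\delta}|\langle f-f',g\rangle|\le C\int_0^\delta\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon .$$
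We need two forms of the majorizing measure theorem. If $0\in F$, there are $F_k\subset F$ with $F_0=\{0\}$, $\#F_k\le2^{2^k}$ and
$$\max_{f\in F}\sum_{k\ge0}2^{k/2}\,\mathrm{dist}(f,F_k)\le CG(F).\tag4$$
For any $F$, there is a probability measure $\mathfrak m$ on $F$ with
$$\max_{f\in F}\int_0^\infty\sqrt{-\log\mathfrak m\{f':|f-f'|\le\varepsilon\}}\,d\varepsilon\le CG(F-F).\tag5$$

## 3. The kernel-weighted process

### 3.1. Weak convergence in the in-control state

**Theorem 3.1.** *Assume (K). The following are equivalent.*

(i) *$K$ is admissible.*

(ii) *The invariance principle holds for i.i.d. standard normal errors.*

(iii) *The invariance principle holds for every error sequence satisfying (E1) and (E2).*

The proof rests on two maximal inequalities, established in Section 3.2. Put $R=\alpha^{-1}Q$ and
$$T(y)=\int_0^1Q(u)\mathbf 1\{R(u)>y\}\,du\le V/y .$$

**Proposition 3.1.** *Assume (E1), and let $F\subset[-1,1]^N$ be finite and nonempty.*

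(a) *For every $y>0$,*
$$E\max_{f\in F}|\langle f,\epsilon\rangle|\le C\big\{\sqrt V\,G(F)+y\ell_F+NT(y)\big\}.$$
*In particular, the left side is at most $C\sqrt{VN\ell_F}$.*

(b) *Assume also (E2), and let $A\ge1$. There is $N_0$, not depending on $F$, such that for $N\ge N_0$ and $\#F\le N^A$,*
$$E\max_{f\in F}|\langle f,\epsilon\rangle|\le C_A\big\{\sqrt V\,G(F)+\sqrt{\kappa N}\big\},$$
*where $C_A$ depends only on $A$.*

*Proof of Theorem 3.1.* Clearly (iii) implies (ii). Under (ii), the median of $\omega(\mathbb G_N,\eta)$ tends to zero as $N\to\infty$ and then $\eta\to0$. The mean of a seminorm of a centered Gaussian vector is at most an absolute multiple of its median, so (i) follows.

Assume (i), (E1) and (E2). If the kernel is $\mathbf 1_{[0,a]}$ or $\mathbf 1_{[0,a)}$, then $\mathbb M_N$ is a moving increment of the partial sum process over $ah+O(1)$ indices. By linearity and the theorem of Doukhan, Massart and Rio, the invariance principle holds for all step functions. In particular they are admissible.

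Given $b>0$, write $K=K_1+K_2$ with a step function $K_1$ and $|K_2|\le b$ on $[0,\zeta^*]$. By (2), the variances of $\mathbb M_N^{K_2}(s)$ and $\mathbb M_\zeta^{K_2}(s)$ are at most $8Vb^2$. As $b$ is arbitrary, the finite-dimensional distributions of $\mathbb M_N^K$ converge.

Apply Proposition 3.1(b), with $A=3$, to the vectors
$$(2b)^{-1}\big(w_{[Ns]-i}-w_{[Nt]-i}\big)_{i\le N},\qquad|s-t|\le\eta,$$
formed from $K_2$. For large $N$ this gives
$$E\,\omega(\mathbb M_N^{K_2},\eta)\le C\big\{\sqrt V\,E\,\omega(\mathbb G_N^{K_2},\eta)+b\sqrt\kappa\big\}.$$
The kernel $K_2=K-K_1$ is admissible. Therefore
$$\lim_{\eta\to0}\limsup_NP\big(\omega(\mathbb M_N^K,\eta)>\varepsilon\big)\le Cb\sqrt\kappa/\varepsilon .$$
Letting $b\to0$ proves tightness and continuity of the limit (Billingsley, 1968, Theorem 15.5). □

Under Fernique's integral condition on the modulus of continuity, (E1) alone is enough.

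**Theorem 3.2.** *Assume (E1). Let $K$ be continuous, and suppose its modulus of continuity $\varpi$ on $[0,\zeta^*]$ satisfies*
$$\int_0^{1/2}\frac{\varpi(t)}{t\sqrt{\log(1/t)}}\,dt<\infty .$$
*Then the invariance principle holds.*

*Proof.* The finite-dimensional distributions and the constant kernels were treated above without (E2). We may thus assume $K(0)=0$, which gives $|w_{n-i}-w_{n'-i}|\le\varpi(|n-n'|/h)$.

Let $\delta_k=2^{-2^k}$, and let $\pi_kn$ be the largest multiple of $\lceil N\delta_k\rceil$ not exceeding $n$. On $\{0,\dots,N\}$ the map $\pi_k$ takes at most $2/\delta_k$ values and satisfies $0\le n-\pi_kn<N\delta_k$. It is the identity for large $k$.

Let $N\ge1/\delta_l$. Join $n=[Ns]$ and $n'=[Nt]$, where $|s-t|\le\delta_l$, through the pair $(\pi_ln,\pi_ln')$ and the pairs $(\pi_kn,\pi_{k+1}n)$, $(\pi_kn',\pi_{k+1}n')$ for $k\ge l$. The last assertion of Proposition 3.1(a), applied at each level, yields
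$$E\,\omega(\mathbb M_N,\delta_l)\le C\sqrt V\sum_{k\ge l}2^{k/2}\varpi(3\zeta^*\delta_k).$$
The series converges by the integral condition and the subadditivity of $\varpi$. Let $l\to\infty$. □

### 3.2. Proof of the maximal inequalities

In the first two lemmas $(\mathcal F_j)_{j\in\mathbb Z}$ is any filtration, $E_j=E(\cdot|\mathcal F_j)$, and sums over $j$ are finite.

**Lemma 3.1.** *Let $r\ge1$ be an integer. Let $\xi_j(t)$ be bounded and $\mathcal F_j$-measurable for $t$ in a finite set $\mathcal T$. There is $\Lambda\ge0$ with $Ee^\Lambda\le1+\#\mathcal T$ such that, for all $t$,*
$$\sum_j\xi_j(t)\le\sum_j\log E_{j-r}e^{\xi_j(t)}+r\Lambda .\tag6$$
*If $0\le\xi_j(t)\le a$, then, with another such $\Lambda$,*
$$\sum_j\xi_j(t)\le2\sum_jE_{j-r}\xi_j(t)+ar\Lambda .\tag7$$

*Proof.* Let $U(t)=\sum_j\{\xi_j(t)-\log E_{j-r}e^{\xi_j(t)}\}$. If the sum is restricted to one residue class modulo $r$, its exponential has mean one, by successive conditioning. Hölder's inequality gives $Ee^{U(t)/r}\le1$. Take $\Lambda=\log(1+\sum_te^{U(t)/r})$. For (7), apply (6) to $\xi_j/a$ and use $e^s\le1+2s$ on $[0,1]$. □

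By Jensen's inequality, $E\Lambda\le\log(1+\#\mathcal T)$.

**Lemma 3.2.** *Let $F\subset\mathbb R^N$ be finite with $0\in F$. Let $D_j(f)$ be $\mathcal F_j$-measurable, with $D_j(0)=0$, $|D_j(f)|\le a$ and $E_{j-2}D_j(f)=0$. Suppose that a constant $v$ and a random variable $W\ge0$ satisfy*
$$\sum_jE_{j-2}(D_j(f)-D_j(f'))^2\le v|f-f'|^2+W\qquad(f,f'\in F).$$
*Then*
$$E\max_{f\in F}\Big|\sum_jD_j(f)\Big|\le C\big\{\sqrt v\,G(F)+a\ell_F+\sqrt{\ell_F\,EW}\big\}.$$

*Proof.* We may assume $\rho=\sqrt{EW}\in(0,\infty)$. Take $F_k$ as in (4), with $F_{k_1}=F$ for some $k_1$ such that $2^{k_1}\le C\ell_F$. For $(f,f')\in F_k\times F_{k-1}$, put $\delta=|f-f'|$ and
$$1/\lambda=2a+2^{-k/2}(\sqrt v\,\delta+\rho).$$
The variables $\xi_j=\pm\lambda(D_j(f)-D_j(f'))$ are bounded by one, so $\log E_{j-2}e^{\xi_j}\le E_{j-2}\xi_j^2$. Apply (6) with $r=2$ to all pairs and signs at level $k$, and call the resulting variable $\Lambda_k$. Since
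$$P(\Lambda_k>2^kt)\le(1+2\cdot2^{2^{k+1}})e^{-2^kt},$$
the variable $\Lambda_*=\max_k2^{-k}\Lambda_k$ has mean at most $C$. For each pair at level $k$ we obtain
$$\Big|\sum_j(D_j(f)-D_j(f'))\Big|\le2^{k/2}\Big(\sqrt v\,\delta+\frac W\rho\Big)+2\Lambda_*\big\{2^{k+1}a+2^{k/2}(\sqrt v\,\delta+\rho)\big\}.$$
Given a point of $F$, add these bounds along its nearest points in $F_0,\dots,F_{k_1}$. Then use (4) and take expectations. □

**Blocks.** The function $R$ is nonincreasing and right-continuous, with $R(1)=0$. For $y>0$, let $u_y$ be the smallest $u\in[0,1]$ with $R(u)\le y$, and put
$$q=\alpha^{-1}(u_y),\qquad M=Q(u_y),\qquad x=qM\le y .$$
Then $T(x)=T(y)=\int_0^{u_y}Q$. For integers $r\ge2$,
$$M\alpha((r-1)q)\le T((r-1)x).\tag8$$
Indeed, if $M>0$ and $v<\alpha((r-1)q)$, then $Q(v)\ge M$ and $\alpha^{-1}(v)>(r-1)q$, so that $R(v)>(r-1)x$.

Let $\phi_M(t)=\max(-M,\min(t,M))$ and $X_i=\phi_M(\epsilon_i)-E\phi_M(\epsilon_i)$. From now on $\mathcal F_j=\sigma(\epsilon_i:i\le jq)$. For $1\le j\le\lceil N/q\rceil$ put
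$$B_j=\{i\le N:(j-1)q<i\le jq\},\qquad Z_j(f)=\sum_{i\in B_j}f_iX_i .$$
Since $E|\epsilon_i-X_i|\le2T(y)$,
$$E\max_{f\in F}\Big|\langle f,\epsilon\rangle-\sum_jZ_j(f)\Big|\le2NT(y).\tag9$$
Also $|Z_j(f)|\le2x\|f\|_\infty$, and $EZ_j(f)^2\le8V\sum_{i\in B_j}f_i^2$ by (2).

For $k\in\{1,2,4\}$ and $r\ge2$, define
$$\Delta_j^{k,r}=\sum_{i_1,\dots,i_k\in B_j}\big|E_{j-r}(X_{i_1}\cdots X_{i_k})-E(X_{i_1}\cdots X_{i_k})\big| .$$
These variables do not depend on the weights, and for all $f$ simultaneously
$$|E_{j-r}Z_j(f)^k-EZ_j(f)^k|\le\|f\|_\infty^k\,\Delta_j^{k,r}.\tag{10}$$
Each term of $\Delta_j^{k,r}$ has mean at most $4(2M)^k\alpha((r-1)q)$. By (8),
$$E\Delta_j^{k,r}\le2^{k+2}\,\#B_j\;x^{k-1}\,T((r-1)x).\tag{11}$$

*Proof of Proposition 3.1(a).* Adjoin $0$ to $F$ and set $D_j(f)=Z_j(f)-E_{j-2}Z_j(f)$. By (10) and (11),
$$E\max_f\sum_j|E_{j-2}Z_j(f)|\le8NT(y).$$
Lemma 3.2 applies with $a=4x$, $v=8V$ and $W=4\sum_j\Delta_j^{2,2}$. Here $EW\le64NxT(y)$, so $\sqrt{\ell_FEW}\le4\{y\ell_F+NT(y)\}$. Together with (9), this proves the first bound. For the second, take $y=\sqrt{VN/\ell_F}$ and use $G(F)\le C\sqrt{N\ell_F}$. □

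**Lemma 3.3.** *Under (E1) and (E2), $T(y)\le4\kappa\tau(y)/y$ for all large $y$.*

*Proof.* As $y\to\infty$ we have $u_y\to0$, so $Q(u_y)$ is bounded away from zero. Let $0<u<u_y$. Then $R(u)>y$ and $uQ(u)R(u)\le V$, whence $u\le y^{-1/2}$ for large $y$. Thus $v\Psi(v)\le t:=2\kappa\tau(y)$ for all $0<v\le u$. It follows that $Q(v)^2\le t/(v\alpha^{-1}(u))$, and
$$\int_0^uQ\le2\sqrt{\frac{tu}{\alpha^{-1}(u)}}=\frac{2\sqrt{t\,u\Psi(u)}}{R(u)}\le\frac{2t}y .$$
Let $u\uparrow u_y$. □

*Proof of Proposition 3.1(b).* Put
$$\ell=\log N,\qquad L=\log\ell,\qquad z=\sqrt{\kappa N}/\ell,\qquad y=Lz,$$
and use the blocks belonging to this $y$. We seek the bound $C_A\{\sqrt VG(F)+z\ell\}$. Throughout, $N$ is large, and $a\lesssim b$ means $a\le cL^cb$ with $c$ independent of $N$ and $F$. Lemma 3.3 gives $NT(y)\le12z\ell$. Since $M$ is bounded below, $q=O(y)$, and so $q\le\sqrt N$.

*Step 1: reductions.* If $x\le z$, the claim follows from (a) with $x$ in place of $y$. If $\sqrt VG(F)\ge y\ell$, it follows from (a) directly. We therefore assume
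$$z<x\le Lz,\qquad G(F)\lesssim\sqrt N .$$
By Sudakov's inequality, $F$ contains a $\sqrt N\ell^{-1/4}$-net $F'$ with $\ell_{F'}\lesssim\ell^{1/2}$. Part (a) gives the desired bound for $F'$.

It remains to treat the halved differences between points of $F$ and their nearest points in $F'$. These form a subset of $[-1,1]^N$ whose cardinality and Gaussian width are at most those of $F$. Hence we may assume
$$0\in F,\qquad|f|^2\le N\ell^{-1/2}\quad(f\in F).$$

*Step 2: moments.* By (11) and Lemma 3.3,
$$E\Delta_j^{k,r}\lesssim\frac{\#B_j\,z^{k-2}}{r\ell},\qquad\sum_jE\Delta_j^{k,r}\lesssim\frac{z^k\ell}r .\tag{12}$$
Next, $Q_{X_i}\le\min(Q,M)+T(y)$ and $q^3T(y)^4=O(1)$. Moreover,
$$\int_0^1\min(\alpha^{-1},q)^3\min(Q,M)^4\le\int_0^1Q\min(R,x)^3=3\int_0^xt^2T(t)\,dt\lesssim\frac{z^2}\ell .$$
For the last bound, use $T(t)\le V/t$ below $\sqrt x$ and Lemma 3.3 above $\sqrt x$. When (3) is applied to $Z_j(f)$, its first term is $O(q\sum_{i\in B_j}f_i^2)$. Thus
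$$\sum_jEZ_j(f)^4\lesssim|f|^2z^2/\ell\lesssim z^4\ell^{1/2}\qquad(f\in F).\tag{13}$$

*Step 3: few blocks are large.* Let $z_0=z\ell^{-1/16}$. Call $j$ *large for $f$* if $|Z_j(f)|>z_0$, and let $\nu(f)$ be the number of such $j$. We claim that
$$x\,E\max_f\nu(f)\le C_Az\ell .\tag{14}$$

Group the block indices into consecutive *windows* of length $b=\lceil\ell\rceil$. Let $\chi_k(f)$ indicate that window $k$ contains a block that is large for $f$. By Markov's inequality and (10),
$$\sum_kE(\chi_k(f)|\mathcal F_{(k-2)b})\le z_0^{-4}\sum_j\big\{EZ_j(f)^4+\Delta_j^{4,r_j}\big\},$$
where $r_j=j-(k-2)b>b$ for $j$ in window $k$. By (12) and (13), the maximum over $f$ of the right side has mean $\lesssim\ell^{3/4}$. Apply (6) to $\xi_k=(L/8)\chi_k(f)$, with the filtration $(\mathcal F_{kb})_k$ and $r=2$. Since $e^{\xi_k}\le1+\ell^{1/8}\chi_k$, we get
$$E\max_f\sum_k\chi_k(f)\le C_A\ell/L .\tag{15}$$

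A window may contain many large blocks, and we now control this. Let $k_0=\lceil20(A+2)\rceil$. Call a set $I$ of at most $b$ block indices *crowded* if it contains $k_0$ blocks that are large for one and the same $f\in F$. For every $f$,
$$\sum_{j\in I}P(j\text{ is large for }f\,|\,\mathcal F_{j-2})\le U:=z_0^{-2}\sum_{j\in I}(8Vq+\Delta_j^{2,2}),$$
and $EU\lesssim\ell^4q/N$. Apply (6) with $r=2$ to $\xi_j=(\ell/10)\mathbf 1\{j\text{ is large for }f\}$, $j\in I$. If $I$ is crowded, then
$$k_0\ell/10\le N^{1/10}U+2\Lambda .$$
So either $U>N^{-1/10}$ or $\Lambda\ge(A+2)\ell-1/2$. Consequently,
$$P(I\text{ is crowded})\le N^{1/10}EU+4N^{-2}\le qN^{-7/8}.$$

Call $j$ *interior* if the block indices in $[j-b,j-1]$ and those in $[j+1,j+b]$ both form crowded sets. This notion does not involve a particular $f$. The two events are separated by the block $B_j$, so
$$P(j\text{ is interior})\le\alpha(q)+q^2N^{-7/4}.$$
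There are at most $2N/q$ blocks. By (8), the number $\nu_0$ of interior blocks satisfies
$$xE\nu_0\le2NM\alpha(q)+2xqN^{-3/4}\le Cz\ell .$$
Within a window, all blocks that are large for $f$, except the first $k_0$ and the last $k_0$, are interior. Hence
$$\nu(f)\le2k_0\sum_k\chi_k(f)+\nu_0 .$$
Now (14) follows from (15) and $x\le Lz$.

*Step 4: discarding and clipping blocks.* Let $\eta=\ell^{-1/20}$ and $J=\{j:\Delta_j^{2,2}\le\eta z^2\}$. The event $\{j\in J\}$ belongs to $\mathcal F_{j-2}$, and $E\#J^c\lesssim\ell/\eta$ by (12). We have
$$\Big|\sum_jZ_j(f)-\sum_{j\in J}\phi_z(Z_j(f))\Big|\le z_0\,\#J^c+2x\nu(f).$$
Since $1/16>1/20$, (14) shows that the maximum over $f$ of the right side has mean at most $C_Az\ell$. For later use, note that
$$E_{j-2}Z_j(f)^2\le2\eta z^2\|f\|_\infty^2\qquad(j\in J,\ f\in\mathbb R^N).\tag{16}$$

*Step 5: the clipped sum.* Put $r=\lceil\ell^{1/40}\rceil\ge2$ and
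$$D_j(f)=\mathbf 1\{j\in J\}\big\{\phi_z(Z_j(f))-E_{j-2}\phi_z(Z_j(f))\big\}.$$
Since $\phi_z$ is a contraction, (16) gives
$$E_{j-2}(D_j(f)-D_j(f'))^2\le\xi_j(f,f'):=\mathbf 1\{j\in J\}E_{j-2}Z_j(f-f')^2\le8\eta z^2 .$$
By (7) and (10),
$$\sum_j\xi_j(f,f')\le16V|f-f'|^2+W,\qquad W=8\sum_j\Delta_j^{2,r}+8\eta z^2r\Lambda .$$
Here $EW\lesssim z^2\ell(r^{-1}+\eta r)\lesssim z^2\ell^{39/40}$. Lemma 3.2 with $a=2z$ yields
$$E\max_f\Big|\sum_jD_j(f)\Big|\le C_A\{\sqrt VG(F)+z\ell\}.$$

Only the conditional means remain. They satisfy
$$\mathbf 1\{j\in J\}\,|E_{j-2}\phi_z(Z_j(f))|\le\Delta_j^{1,2}+\xi_j'(f),$$
where $\xi_j'(f)=\mathbf 1\{j\in J\}E_{j-2}(|Z_j(f)|-z)_+$. By (11), $\sum_jE\Delta_j^{1,2}\le8NT(y)\le96z\ell$.

Now use $(|t|-z)_+\le\min(t^2/z,\,t^4/z^3)$. The first bound and (16) give $\xi_j'\le2\eta z$. The second bound, with (7), (10), (12) and (13), then gives
$$E\max_f\sum_j\xi_j'(f)\lesssim z\big(\ell^{1/2}+\ell/r+\eta r\ell\big)\lesssim z\ell^{39/40}.$$
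Adding (9), Step 4 and Step 5 completes the proof. □

### 3.3. Admissible kernels and sample paths of the limit

For $k\in\mathbb Z/N\mathbb Z$ define
$$d_N(k)^2=\frac1N\sum_{j=0}^{N-1}\big(w_j-w_{(j-k)\bmod N}\big)^2,\qquad\mu_N(\varepsilon)=\frac{\#\{k:d_N(k)\le\varepsilon\}}N .$$

**Theorem 3.3.** *Assume (K). The condition*
$$\lim_{\eta\to0}\limsup_{N\to\infty}\int_0^\eta\sqrt{\log(1/\mu_N(\varepsilon))}\,d\varepsilon=0\tag{17}$$
*implies that $K$ is admissible. It is also necessary if $K$ vanishes on $[\zeta_0,\infty)$ for some $\zeta_0<\zeta$.*

*Proof.* Let $d(n,n')$ be the standard deviation of $\mathbb G_N(n/N)-\mathbb G_N(n'/N)$. Then
$$d(n,n+k)^2=\frac1N\sum_{0\le j<k}w_j^2+\frac1N\sum_{k\le j<n+k}(w_j-w_{j-k})^2\le d_N(k)^2+O(k/N).\tag{18}$$
By translation invariance, at most $1/\mu_N(\varepsilon)$ balls of $d_N$-radius $2\varepsilon$ are needed to cover $\mathbb Z/N\mathbb Z$. So for $\varepsilon\le1$, the set $\{0,\dots,N\}$ is covered by $O(\varepsilon^{-2}/\mu_N(\varepsilon))$ sets of $d$-diameter at most $5\varepsilon$. Approximation of $K$ by step functions shows that $\sup_{|s-t|\le\eta}d([Ns],[Nt])\to0$ as $N\to\infty$ and then $\eta\to0$. Dudley's inequality now gives admissibility.

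Conversely, let $K$ vanish on $[\zeta_0,\infty)$. Take $0<\delta<1-\zeta_0/\zeta$ and $I=\{n:(1-\delta)N\le n\le N\}$. For large $N$, the identity in (18) gives $d(n,n')=d_N(n-n')$ on $I$.

Let $\mathfrak m$ be the measure on $I$ provided by (5). The masses of the $\varepsilon$-balls centered at the points of $I$ add up to at most $N\mu_N(\varepsilon)$. So at least half of them are at most $2\mu_N(\varepsilon)/\delta$. Averaging (5) over the centers gives
$$\int_0^\eta\sqrt{\log(1/\mu_N(\varepsilon))}\,d\varepsilon\le C\,E\,\omega(\mathbb G_N,\delta)+\eta\sqrt{\log(2/\delta)} .$$
Let $N\to\infty$, $\eta\to0$ and $\delta\to0$, in this order. □

**Remark 3.1.** Condition (17) holds if $d_N(k)=O((\log(eN/k))^{-\gamma})$ for some $\gamma>1/2$, uniformly in $1\le k<N$. This covers kernels of locally finite $p$-variation for *every* $p<\infty$. Indeed, for $p\ge2$, summing along residue classes modulo $k$ and using Hölder's inequality gives $d_N(k)=O((k/N)^{1/p})$.

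Admissibility refers to the sampled values of $K$, because (1) depends on them. If the kernel is averaged over each sampling interval, the criterion becomes continuity of the limit.

**Theorem 3.4.** *Assume (E1), (E2), (K), $\sigma>0$, and $N/h_N\le\zeta$ for all $N$. Replace $w_j$, $j\ge0$, by $\bar w_j=h\int_{j/h}^{(j+1)/h}K$. Then the invariance principle holds if and only if $\mathbb M_\zeta$ has a continuous version.*

*Proof.* Only sufficiency needs an argument. By scaling, $\Gamma(t)=\int_0^tK(t-v)\,d\mathbb B(v)$ has a continuous version on $[0,\zeta]$. Being Gaussian, this version has an integrable supremum norm. With $g_i=\sqrt h\{\mathbb B(i/h)-\mathbb B((i-1)/h)\}$ we have
$$N^{-1/2}\sum_{i=1}^n\bar w_{n-i}g_i=\sqrt{h/N}\;E\big(\Gamma(n/h)\,\big|\,g_1,\dots,g_N\big).$$
Jensen's inequality and dominated convergence give admissibility for the new weights.

The proof of (i)⇒(iii) in Theorem 3.1 now applies unchanged. The new weights are linear in $K$ and bounded by $\sup_{[0,\zeta]}|K|$. For a step function they differ from $w_j$ at boundedly many $j$. This difference is negligible, because $\max_{i\le N}|\epsilon_i|=o_P(\sqrt N)$. □

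### 3.4. Behavior when (E2) fails

**Theorem 3.5.** *Fix bandwidths with $N/h_N\to\zeta\in(0,\infty)$.*

(i) *Let the errors be i.i.d. and centered, with finite variance, and suppose that (E2) fails. There is a continuous, nonnegative, admissible kernel, vanishing outside $[0,\zeta/2]$, for which $\|\mathbb M_N\|_\infty$ is not bounded in probability.*

(ii) *Let $Q_*=Q_\xi$ for some random variable $\xi$, and let $\alpha_*(k)$ be nonincreasing with limit zero. Suppose that $\Psi_*=\alpha_*^{-1}Q_*^2$ is integrable but violates (E2). There are errors satisfying (E1), with $Q\le Q_*$, $\alpha\le\alpha_*$ and $\sigma>0$, for which the conclusion of (i) holds.*

Such cases exist. For instance, take $Q_*=1$ on $[0,1)$ and $\alpha_*(k)=1/(j^2k_j)$ for $k_{j-1}<k\le k_j$, where $k_0=0$ and $k_j=2^{2^j}$ for $j\ge1$.

By rescaling $h$ and the argument of $K$, we may assume $\zeta=1$. We first construct kernels that respond little to Gaussian noise, but whose shifts can select any subset of about $\log N/\log\log N$ short intervals.

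**Lemma 3.4.** *Let $N$ be large, $\ell=\log N$ and $m=\lfloor\ell/(200\log\ell)\rfloor$. There is a Lipschitz kernel $\Theta_N$ with values in $[0,1]$, vanishing outside $[0,1/2]$, with the following properties.*

(a) *$E\|\mathbb G_{N'}^{\Theta_N}\|_\infty\le1$ for every $N'$.*

(b) *$\Theta_N(j/h_{N'})=0$ whenever $0\le j<N'\le\ell$.*

(c) *There are disjoint integer intervals $I_1,\dots,I_m\subset[1,N]$, each with at least $N/(9m)$ points, such that the following holds. Given possibly empty intervals $J_k\subset I_k$ with at most $N^{2/3}$ points, and given $e_k\in\{0,1\}$, some $n\le N$ to the right of all $I_k$ satisfies*
$$\Theta_N((n-i)/h_N)=e_k\qquad(i\in J_k,\ 1\le k\le m).$$

*Proof.* Put $d=1/(8m)$, $\theta=\lceil\ell^{24}\rceil$ and $\lambda_k=2d\theta^{-2k}$. Then $\lambda_{m+1}=N^{-0.24+o(1)}\ge N^{-1/4}$.

For $1\le k\le m$, cut $C_k=[2kd,(2k+2)d]$ into *cells* of length $\lambda_k$. Cut each cell into $\theta$ equal half-open parts and select one uniformly at random, independently over the cells. On each selected part, let $\Theta_N$ be the trapezoid that equals one on the middle half and zero at the ends. Put $\Theta_N=0$ elsewhere. The Lipschitz constant is at most $N$.

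Property (c) holds for every selection. Let
$$I_k=\{i:\ 1/2-(2k+1)d<i/h_N\le1/2-2kd\}.$$
Starting from $U_0=[1/2,1/2+d]$, we construct nested intervals $U_k$ of length at least $2\lambda_{k+1}$. If $J_k$ is empty, let $U_k=U_{k-1}$. Otherwise put $t=\max J_k/h_N$. The interval $U_{k-1}-t\subset C_k$ contains a whole cell. It therefore contains an interval $[v,v+4\lambda_{k+1}]$ on which $\Theta_N=e_k$. Let $U_k=[t+v,t+v+2\lambda_{k+1}]$.

Since $N^{2/3}/h_N\le2\lambda_{m+1}$, we have $\Theta_N(s-i/h_N)=e_k$ for $s\in U_k$ and $i\in J_k$. The last interval $U_m$ contains a point $n/h_N$, and this $n$ has the required properties.

Let $\Xi_{N'}$ count the points $j/h_{N'}$, $0\le j<N'$, that lie in selected parts. We show that some selection satisfies
$$\Xi_{N'}\le N'\ell^{-6}\quad\text{for all }N'.\tag{19}$$
Note that $E\Xi_{N'}\le N'/\theta$, and consider three ranges.

* The probability that $\Xi_{N'}>0$ for some $N'\le\ell^8$ is at most $\ell^{16}/\theta$.
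* For $\ell^8<N'\le N$, the count is a sum of independent nonnegative variables bounded by $a=1+h_{N'}/\theta$. Hence $Ee^{\Xi_{N'}/a}\le e^{2N'/(\theta a)}$, and $P(\Xi_{N'}>N'\ell^{-6})\le e^{-c\ell^2}$ for some $c>0$. There are at most $e^\ell$ such $N'$.
* For $N'>N$, each selected part is longer than the grid spacing. Hence $\Xi_{N'}\le2h_{N'}/\theta\le N'\ell^{-6}$ for every selection.

So (19) holds with probability tending to one. Fix such a selection. Then (b) is immediate. Moreover, $\mathbb G_{N'}^{\Theta_N}(n/N')$ has standard deviation at most $\ell^{-3}$, and its increments have standard deviation at most $N|n-n'|/h_{N'}$. The covering numbers are thus $O(N/\varepsilon)$, uniformly in $N'$. Dudley's inequality bounds the expected supremum by $O(\ell^{-5/2})$, which proves (a). □

*Proof of Theorem 3.5.* In case (i), replace $\epsilon_n$ by $\epsilon_n-\epsilon_n'$, with an independent copy $\epsilon'$. The new sequence also violates (E2), since $Q_{\epsilon_1-\epsilon_1'}(u/2)\ge Q(u)-Q(1/2)$. Unboundedness for it implies unboundedness for the original sequence. So assume that the errors are symmetric, and put $Q_*=Q$ and $\alpha_*=0$.

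In both cases choose $1/16\ge u_1>u_2>\cdots\to0$ with $u_k\Psi_*(u_k)\ge4^k\tau(1/u_k)$. Put
$$q_k=\alpha_*^{-1}(u_k),\quad M_k=Q_*(u_k),\quad p_k=\frac{2^{-k}u_k}{q_k},\quad N_k=\Big\lceil\frac1{p_k\tau(1/p_k)}\Big\rceil .$$
Let $m_k$ be the value of $m$ in Lemma 3.4 for $N=N_k$. Then
$$N_kp_k\sim\frac1{\tau(1/p_k)}\sim200\,m_k,\qquad p_k(q_kM_k)^2\ge2^k\tau(1/p_k).$$
Consequently,
$$A_k:=\frac{m_kq_kM_k}{16\sqrt{N_k}}\to\infty .$$
Also $u_kq_kM_1^2\le\int_0^1\Psi_*$, so $q_k^2=O(1/p_k)=O(N_k)$.

*The errors in case (ii).* Give the sites $i\in\mathbb Z$ independent marks. A site has mark $k\ge1$ with probability $p_k$ and is unmarked otherwise. A site $i$ with mark $k$ *covers* $i,\dots,i+q_k-1$. The expected number of sites covering a given index is $\sum_kp_kq_k\le1/16$.

Let $\xi_i$ be i.i.d. symmetric signs, independent of the marks. Put $\epsilon_n=\xi_iM_k$ if the earliest site covering $n$ is $i$ and has mark $k$. Put $\epsilon_n=0$ if $n$ is not covered. This sequence is stationary and centered. Its covariances are nonnegative and its variance is positive.

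Since $M_k>Q_*(u)$ forces $u_k<u$, we have $P(|\epsilon_0|>Q_*(u))\le u$. Hence $Q\le Q_*$. Unless a site $i\le0$ covers $n$, the variables $(\epsilon_j)_{j\ge n}$ agree with those built from the sites $i\ge1$ alone. The latter are independent of $(\epsilon_j)_{j\le0}$. Therefore
$$\alpha(n)\le\sum_{k:\,q_k>n}2^{-k}u_k\le\alpha_*(n),$$
because $q_k>n$ implies $u_k<\alpha_*(n)$. So (E1) holds, and $\sigma>0$.

*Bursts.* In case (ii), a *$k$-burst* is the interval covered by a site with mark $k$ that is not itself covered by an earlier site. In case (i), write $\epsilon_i=\xi_i|\epsilon_i|$ with i.i.d. symmetric signs independent of the absolute values, and call $\{i\}$ a $k$-burst if $|\epsilon_i|\ge M_k$. This has probability at least $u_k\ge p_k$.

Let $\mathcal A$ be generated by the marks in case (ii), and by the absolute values in case (i). Bursts are determined by $\mathcal A$. On a $k$-burst the $q_k$ errors have absolute value at least $M_k$, and they share a sign that enters no other error.

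Let $k$ be large, and take the intervals $I_l$ of Lemma 3.4 for $N=N_k$. Each contains a $k$-burst with probability at least $1/4$. In case (i) this follows from $N_kp_k\sim200m_k$. In case (ii), the first half of $I_l$ contains a site with mark $k$ with probability at least $1/2$. The location of the last such site gives no information on earlier marks. So this site starts a burst with conditional probability at least $1/2$, and the burst fits into $I_l$.

It follows that, with probability at least $1/7$, at least $m_k/8$ of the intervals contain a $k$-burst. Choose the first one in each such interval. Given $\mathcal A$, at least half of the chosen signs are positive with probability at least $1/2$.

By Lemma 3.4(c), there is a time $n$ at which $\Theta_{N_k}$ gives weight one to the chosen positive bursts and weight zero to the chosen negative ones. This $n$ depends only on $\mathcal A$ and the chosen signs. Given these, the contribution of all other errors is symmetric. Hence
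$$P\big(\|\mathbb M_{N_k}^{\Theta_{N_k}}\|_\infty\ge A_k\big)\ge1/28 .\tag{20}$$

*The kernel.* Put $K=\sum_{j\ge1}2^{-j}\Theta_{N_{k(j)}}$, with large indices $k(1)<k(2)<\cdots$ chosen recursively. The sum $K^{(j)}$ of the first $j-1$ terms is Lipschitz. By Theorem 3.2 there is $b_j$ with
$$\sup_NP(\|\mathbb M_N^{K^{(j)}}\|_\infty>b_j)\le1/56 .$$
Choose $k(j)$ so that $2^{-j}A_{k(j)}\ge b_j+j$ and, if $j>1$, so that $\log N_{k(j)}\ge N_{k(j-1)}$. At $N=N_{k(j)}$, all later terms of $K$ vanish on the sampling grid, by Lemma 3.4(b). So (20) gives $P(\|\mathbb M_N^K\|_\infty\ge j)\ge1/56$ at this $N$.

Finally, $K$ is continuous and nonnegative, and Lemma 3.4(a) gives
$$E\,\omega(\mathbb G_N^K,\eta)\le E\,\omega(\mathbb G_N^{K^{(j)}},\eta)+2^{2-j}.$$
Each $K^{(j)}$ is admissible by Theorems 3.1 and 3.2. Hence $K$ is admissible. □

Theorems 3.1 and 3.5(i), with Remark 2.1, settle the independent case.

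**Corollary 3.1.** *For centered i.i.d. errors with finite positive variance, the invariance principle holds for every admissible kernel if and only if*
$$P(|\epsilon_1|>x)=O\Big(\frac{\log\log x}{x^2\log x}\Big),\qquad x\to\infty .$$

## 4. Stopping rules

Consider $S_N^*=\inf\{s\in[0,1]:\mathbb M_N(s)>c\}$, with $\inf\emptyset=1$. Define $S_\zeta^*$ in the same way from $\mathbb M_\zeta$.

**Corollary 4.1.** *Assume (E1) and (E2) with an admissible kernel, or assume the conditions of Theorem 3.2. Then $P(S_N^*\le t)\to P(S_\zeta^*\le t)$ for all $c>0$ and $t\in[0,1]$.*

*Proof.* The case $t=1$ is trivial. For $t<1$, the event $\{S_N^*\le t\}$ lies between $\{\sup_{[0,t]}\mathbb M_N>c\}$ and $\{\sup_{[0,t]}\mathbb M_N\ge c\}$, and the same is true for the limit. By the continuous mapping theorem, it suffices that $\sup_{[0,t]}\mathbb M_\zeta$ has no atom at $c$.

The supremum of a bounded separable Gaussian process can have an atom only at the left end of its support (Tsirelson, 1975). Here that point is zero, because $\mathbb M_\zeta(0)=0$ and a centered Gaussian measure on $C[0,1]$ charges every ball around the origin. □

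## 5. Conclusions

Suppose that horizon and bandwidth are asymptotically proportional and that (E1) and (E2) hold. Then dependence and heavy tails place no restriction on a kernel with one-sided limits beyond the one already present for Gaussian white noise. The errors enter the limit only through their long-run variance. Among conditions on tails and mixing rates, (E2) is exactly what must be added to the Doukhan–Massart–Rio condition for this conclusion. Locally unbounded kernels and the regime $N/h\to\infty$ are not covered.
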